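# A Short Proof of Graph Connectivity in Sparse Subspace Clustering up to Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Subspace Clustering (SSC) joins each data point to the points that occur in its minimum $L^1$-norm representation by the others. Nasihatkon and Hartley proved that the resulting graph is connected for points in general position in a subspace of dimension 2 or 3. Their 3D proof uses convex polytopes, the topology of regions on a sphere and the Gauss-Bonnet theorem. We give one short proof for both dimensions, consisting of an exchange of coefficients and the choice of a closest pair of points. It needs only that the points are nonzero, that no two are parallel, and that each lies in the span of the others. If a point has several optimal representations, all of them contribute edges. We also give a short verification of their counterexample that is valid in every dimension greater than 3.

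## 1. Introduction

SSC [2] is a method for dividing a set of points among the linear subspaces from which they were drawn. Given $X=\{x_1,\dots,x_n\}$, it solves for each $i$

$$\text{minimize } \|a\|_1\quad\text{subject to}\quad x_i=\sum_j a_jx_j,\quad a_i=0, \tag{1}$$

and joins $i$ to $j$ when $a_j\neq0$. For independent subspaces, no edge joins points of different subspaces [2]. The components of the graph give the correct segmentation only if the points of each subspace are also connected to one another.

Nasihatkon and Hartley [5] studied this second requirement. Their main result [5, theorem 9] is that the graph is connected for points in general position in $\mathbb R^3$. They prove the same in $\mathbb R^2$ by a separate argument. They also give an open set of counterexamples in $\mathbb R^4$, and describe a construction for higher dimensions without proof. Later work quotes these results and studies remedies, such as an extra penalty term [3] or a stage that merges components [6]. We know of no other proof of the 3D theorem.

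The proof in [5] describes the neighbours of a point by a facet of a polytope, characterizes when the cones generated by two sets of neighbours overlap, and projects these cones on the sphere. It then shows that the regions left uncovered by a component are topological disks, bounds their angles, and bounds their areas by the Gauss-Bonnet theorem.

We keep the cones of [5] and dispense with the other steps. If there were two components, their cones would meet only at the origin, and each of the two unions of cones would contain a piece of a plane around each of its nonzero points. Two planes in $\mathbb R^3$ have a common direction. Moving a closest pair of points in that direction and rescaling gives a closer pair, which is a contradiction.

The idea of this last step is due to Frankel [4]. He moved a shortest connecting geodesic to show that, in a complete connected manifold of positive sectional curvature, two compact totally geodesic submanifolds meet if their dimensions add up to at least that of the manifold. We use neither his theorem nor any result of [5].

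## 2. Basic conventions

We identify the subspace containing the points with $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Two vectors are *parallel* if they are linearly dependent, and a *plane* is a 2-dimensional linear subspace. For a finite set $Y$, $\operatorname{cone}(Y)$ is the set of its linear combinations with nonnegative coefficients. This is a closed set.

The *SSC graph* joins $i$ to $j$ whenever some solution of (1) for $x_i$ has $a_j\ne0$. This is the usual graph when the solutions are unique, and it is the treatment of ties suggested in [5, sec. 5.1]. Connectivity refers to the undirected graph.

## 3. Preparation

We work under the following hypothesis.

**Assumption 1.** *The points of $X$ are nonzero, no two of them are parallel, and each lies in the span of the others.*

As in [1, 5], we absorb the signs of the coefficients into the points. Let $X_\pm=X\cup(-X)$. A *representation* of $x\in X_\pm$ is an expression

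$$x=\sum_{u\in X_\pm\setminus\{x\}}c_u\,u,\qquad c_u\ge0. \tag{2}$$

Its *cost* is $\sum c_u$, and it *uses* $u$ if $c_u>0$. A representation of least cost is *optimal*. One exists by assumption 1 and compactness.

An optimal representation does not use $-x$, since moving that term to the left and dividing by $1+c_{-x}$ would lower the cost. Nor does it use two opposite points, since cancelling them would lower the cost. So the optimal representations of $\pm x_i$ are exactly the solutions of (1), with the signs absorbed.

Let $N(x)$ be the set of points used by at least one optimal representation of $x$. The *signed graph* joins each $x\in X_\pm$ to the points of $N(x)$. Identifying opposite points turns it into the SSC graph, so it is enough to prove that the signed graph is connected. We need two facts about $N(x)$.

* **(F1)** Some optimal representation of $x$ uses all of $N(x)$. To obtain it, choose one that uses $u$ for each $u\in N(x)$, and take their average.
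* **(F2)** The span of $N(x)$ has dimension at least 2. Indeed, it contains $x$, and no point of $N(x)$ is parallel to $x$.

## 4. Connectivity on a single subspace

### 4.1. Statement of the problem

In [5] there are $n>d$ points in *general position*: any $d$ of them are linearly independent, and no $d+1$ of them lie on an affine hyperplane. For $d\ge2$, the first condition implies assumption 1. The second serves to make the solutions of (1) unique, and for that purpose it has to be read as holding for every choice of signs $\pm x_i$. We shall not need it. Thus the 2D and 3D theorems of [5] follow once we prove connectivity for $d\le3$ under assumption 1.

### 4.2. Neighbourhood cones

Call a set $A\subseteq X_\pm$ *self-contained* if $N(x)\subseteq A$ for all $x\in A$. Every connected component of the signed graph is self-contained. For such a set, put

$$K(A)=\bigcup_{x\in A}\operatorname{cone}(N(x)).$$

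The set $K(A)$ is closed, is invariant under positive scaling, and contains $A$. The cones in this union are the neighbourhood cones of [5]. The first lemma takes the place of [5, theorem 5].

**Lemma 1.** *If $A$ and $B$ are disjoint self-contained sets, then $K(A)$ and $K(B)$ have no nonzero point in common.*

*Proof.* Suppose that for some $a\in A$ and $b\in B$,

$$\sum_{u\in N(a)}\lambda_u u=\sum_{v\in N(b)}\mu_v v\neq0,\qquad \lambda_u,\mu_v\ge0 .$$

By symmetry we may assume $\sum\mu_v\le\sum\lambda_u$. By (F1), $a$ has an optimal representation with $c_u>0$ for all $u\in N(a)$. For small $\varepsilon>0$,

$$a=\sum_{u\in N(a)}(c_u-\varepsilon\lambda_u)\,u+\sum_{v\in N(b)}\varepsilon\mu_v\,v$$

is another representation of $a$, of no greater cost. It is therefore optimal. It uses a point of $B$, which contradicts $N(a)\subseteq A$. $\square$

**Lemma 2.** *Let $A$ be self-contained and let $p\in K(A)$ be nonzero. There is a plane $L$ such that $p+w\in K(A)$ for all sufficiently small $w\in L$.*

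*Proof.* Write $p$ as a combination, with strictly positive coefficients, of a subset $S$ of some $N(x)$ with $x\in A$. We can arrange that $S$ spans at least a plane. For if $S$ spans only a line, then $p$ is a positive multiple of some $u\in S\subseteq A$, and by (F1) and (F2) we may replace $S$ by $N(u)$. Small changes of the coefficients keep them positive, so any plane in the span of $S$ will do. $\square$

### 4.3. Proof of connectivity for 2D and 3D

**Theorem 3.** *Let $X\subset\mathbb R^d$, with $d\le3$, satisfy assumption 1. Then the signed graph is connected, and hence so is the SSC graph.*

*Proof.* Suppose that $A$ and $B$ are different components of the signed graph. By (F2) there are non-parallel points $a\in A$ and $b\in B$. An invertible linear map does not change the representations, so we may assume that $a$ and $b$ form an acute angle.

Choose $p\in K(A)$ and $q\in K(B)$, with $\|p\|=1$, so as to minimize

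$$\rho=\|p-q\|.$$

The minimum exists because the unit vectors of $K(A)$ form a compact set and $K(B)$ is closed. By lemma 1, $\rho>0$. The distance from $a/\|a\|$ to the ray through $b$ is less than 1, so $\rho<1$, and hence $q\ne0$.

Lemma 2 now gives a plane for $p$ and a plane for $q$. Since $d\le3$, these planes have a line in common. Take a small $w\neq0$ on that line, with its sign chosen so that $p^Tw\ge0$. Then

$$p+w\in K(A),\qquad q+w\in K(B),\qquad r:=\|p+w\|>1 .$$

The pair $(p+w)/r$, $(q+w)/r$ is admissible in the minimization, and its distance is $\rho/r<\rho$. This is a contradiction. $\square$

The condition on parallel points cannot be dropped: the SSC graph of $\{e_1,2e_1,e_2,2e_2\}\subset\mathbb R^2$ has two components.

### 4.4. A counterexample for dimensions $\ge4$

The bound $d\le 3$ was used only to find a line common to two planes. In higher dimensions the planes can be independent, and connectivity can fail. The configuration below is that of [5, sec. 5.6] with particular parameters. As in the 4D proof given there, we verify it by exhibiting a supporting hyperplane. Two explicit identities do this for all $d\ge4$ at once.

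**Theorem 4.** *For every $d\ge4$ there is a nonempty open set of configurations of $10\cdot2^{d-2}$ points in $\mathbb R^d$ for which the solutions of (1) are unique and the SSC graph is disconnected. This set contains configurations in general position.*

*Proof.* Let $E_1=\operatorname{span}(e_1,e_2)$ and $E_2=\operatorname{span}(e_3,e_4)$. For $k=1,2$, let $C_k$ consist of the points $u+s/4$, where

* $u$ is a vertex of a fixed regular decagon inscribed in the unit circle of $E_k$;
* $s$ has zeros in the two coordinates of $E_k$, and entries $\pm1$ in the other $d-2$ coordinates.

The sets $C_1$ and $C_2$ are disjoint, lie on a common sphere about the origin, and satisfy $C_k=-C_k$. Form $X$ by taking one point from each opposite pair, so that $X_\pm=C_1\cup C_2$. Put

$$\gamma=1-\cos(\pi/5)<\tfrac15,\qquad \ell=1+\tfrac\gamma2(d-4).$$

Fix $x=u+s/4\in C_1$. The argument for $C_2$ is the same. Let $u_+$ and $u_-$ be the vertices adjacent to $u$, and let $s_1,\dots,s_{d-2}$ be the vectors obtained from $s$ by changing one sign. Let $M\subset C_1$ consist of the $d$ points $u_\pm+s/4$ and $u+s_j/4$. We claim:

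* **(a)** $M$ is a basis of $\mathbb R^d$, in which $x$ has strictly positive coordinates.
* **(b)** The linear functional $\phi$ that equals 1 on $M$ is less than 1 on $X_\pm\setminus(M\cup\{x\})$.

Since $u_++u_-=2(1-\gamma)u$ and $\sum_j s_j=(d-4)s$, we have

$$(u_++s/4)+(u_-+s/4)+\gamma\sum_j(u+s_j/4)=2\ell\,x. \tag{3}$$

Thus the span of $M$ contains $x$. It then contains the vectors $s-s_j$, which span $E_1^\perp$, and therefore also $u_+$ and $u_-$, which span $E_1$. This proves (a).

For (b), let $f=u+2\gamma s$. If $y=u'+s'/4\in C_1$, and $s'$ differs from $s$ in $h$ places, then

$$f^Ty=\ell+\gamma-\big[(1-u^Tu')+\gamma h\big]. \tag{4}$$

The bracket equals $\gamma$ on $M$, and exceeds $\gamma$ at all the other points of $C_1$ except $x$. If $y=u'+s'/4\in C_2$, then

$$f^Ty=\tfrac14u^Ts'+2\gamma\, s^Tu'+\tfrac\gamma2\,s^Ts'\le\sqrt2\left(\tfrac14+2\gamma\right)+\tfrac\gamma2(d-4)<\ell,$$

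because $\sqrt2\cdot\frac{13}{20}<1$. Hence $\phi(y)=f^Ty/\ell$, and (b) holds.

Apply $\phi$ to (2). By (b), every representation of $x$ costs at least $\phi(x)$, with equality exactly when it uses only points of $M$. By (a), there is exactly one such representation, and it uses all of $M$. So the optimal representation is unique and $N(x)=M$. No edge joins $C_1$ to $C_2$, and since $C_k=-C_k$, the SSC graph is disconnected.

Conditions (a) and (b) are open conditions on the points, and there are finitely many of them. They therefore persist under all sufficiently small perturbations of $X$. General position fails only on the zero sets of finitely many nonzero polynomials, so some of these perturbations are in general position. $\square$

## 5. Conclusion

Connectivity of the SSC graph in dimensions 2 and 3 comes from the fact that two planes through the origin of $\mathbb R^3$ share a line. Lemmas 1 and 2 hold in every dimension, and a closest-pair argument turns this fact into the theorem. The proof covers all nonzero, pairwise non-parallel points, each in the span of the others, with ties treated as in sec. 2. In every dimension from 4 onwards, points placed near two independent planes give an open set of disconnected examples.
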